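# Fractional Convergence Exponents of Sparse Semidefinite Relaxations for Square Root Cost Transportation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast the sparse semidefinite programming (SDP) hierarchy of Mizutani and Yamashita converges on a fixed transportation problem with square root costs, $p\ge3$ suppliers and $q\ge3$ demanders. Box constraints are imposed in every component, as in their convergence theorem. We prove that the error at relaxation order $\omega$ is $O(\omega^{-1-1/(4K-2)})$, with a constant depending on the instance. The integer $K$ is read off from the optimal solutions and is bounded in terms of $\min\{p,q\}$ alone. Conversely, for every positive integer $K$ we construct an instance whose error is $\Theta(\omega^{-1-1/(4K-2)})$. Thus every instance converges faster than $1/\omega$ by some power, no such power serves all instances, and each of $3/2,\,7/6,\,11/10,\dots$ is the exact exponent of some instance.

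**Key words:** transportation problem, square root cost, SDP relaxation, correlative sparsity, convergence rate

## 1 Introduction

Let $I=\{1,\dots,p\}$ be a set of suppliers and $J=\{1,\dots,q\}$ a set of demanders. Given positive supplies $a_i$ and demands $b_j$ with equal totals, and positive coefficients $\mu_{ij}$, we consider the concave cost transportation problem (CCTP)

$$
(\mathbf Q):\ \left|\ \begin{array}{ll}\text{Minimize}&\sum_{i\in I}\sum_{j\in J}\mu_{ij}\sqrt{x_{ij}}\\[2pt]
\text{subject to}&\sum_{j}x_{ij}=a_i,\quad \sum_i x_{ij}=b_j,\quad x_{ij}\ge0 .\end{array}\right.
$$

Mizutani and Yamashita [10] rewrote $(\mathbf Q)$ in cumulative variables, added a variable for each square root, and applied the sparse relaxation of Waki et al. [13]. The sizes of the resulting matrices depend only on $\min\{p,q\}$ and the relaxation order $\omega$. They proved convergence, without a rate. In their experiments, low orders were much less accurate for square root costs than for quadratic costs.

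We ask what the square root does to the rate. One would expect it to be harmful. A sparse certificate passes polynomials from one group of variables to the next, and the usual proofs obtain them by approximating partial value functions. Here those functions have square root cusps, and $|s|^{1/2}$ can be approximated in degree $\omega$ only to within $\omega^{-1/2}$.

Asymptotically, the square root helps. For $p,q\ge3$ and the hierarchy described in Section 2, we prove the following.

- Every instance has error $O(\omega^{-1-1/(4K-2)})$, where $K$ is an integer that we call its *rigidity order* (Theorem 1). The constant depends on the instance, but $K$ is bounded in terms of $\min\{p,q\}$ (Proposition 1).
- For every $K\ge1$, some instance has error $\Theta(\omega^{-1-1/(4K-2)})$ (Theorem 2). With a smooth concave cost, the same networks have error $\Omega(1/\omega)$ (Remark 2).

A heuristic explains the exponent. When optimal solutions are tied, two parts of the network may disagree about a displacement of size $\tau$ and still agree on all its moments of degree less than $2K$. This saves a cost of order $\tau$. To repair the moments up to degree $2\omega$, a mass $(\omega\tau)^{2K}$ must carry a flow $1/\omega$ on arcs that should be empty, at the price $\omega^{-1/2}$. Solving $\tau=(\omega\tau)^{2K}\omega^{-1/2}$ gives the rate.

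The closest earlier result is that of Korda, Magron and Ríos-Zertuche [8], who made the sparse convergence theorems of [9, 5] quantitative. For certificates of the type used here, their exponent is below $1$ and decreases as the groups of variables grow. Nie et al. [11] characterized finite convergence of sparse hierarchies. For the dense hierarchy, Henrion [6] computed the exact error, of order $\omega^{-2}$, in an example of Stengle [12]. Blomenhofer et al. [2] announced the bound $O((\log\omega)^4/\omega^2)$ for every dense Archimedean problem, so our exponents are caused by sparsity. Recent work on partial sum reformulations [1] concerns their width and convergence. We know of no earlier sparse hierarchy with a proved exact exponent strictly between $1$ and $2$.

Several tools are borrowed. We split a nonnegative function along a tree as in [5], and we apply Jackson kernels variable by variable as in [8]. Kernels that are sums of squares were used in [3]. Lower bounds from polynomial inequalities go back to [12], and parity is a classical obstruction to low degree certificates [4]. What we add is a rounding that is almost exact at the optimal solutions, a blow-up argument at the scale $1/\omega$, and the networks of Section 5.

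Section 2 recalls the relaxations. Section 3 defines and bounds the rigidity order. Section 4 proves the upper bound, and Section 5 constructs the instances that attain it. Section 6 lists what remains open.

### 1.1 Notation and Terminology

The pairs $e=(i,j)$ are called *arcs*, and an arc is *empty* if it carries no flow. The restriction of a vector $z$ to an index set $B$ is $z_B$. A *form* is a real homogeneous polynomial, and SOS stands for sum of squares. We write $X\lesssim Y$ if $X\le cY$. The positive constants $c,c'$ may depend on the instance and on polynomials that have been fixed, and may change from line to line.

## 2 SDP Relaxations of Mizutani and Yamashita

Exchanging suppliers and demanders if necessary, we assume $3\le p\le q$. Let $N=\{1,\dots,q-1\}\times\{1,\dots,p-1\}$ and

$$z_{ji}=\sum_{i'>i}\sum_{j'>j}x_{i'j'},\qquad (j,i)\in N .$$

These are affine coordinates on the solution set of the equations in $(\mathbf Q)$. The differences $z_{j,i-1}-z_{ji}$ record the supplies left after demanders $1,\dots,j$ have been served. For $e=(i,j)$ we have $x_e=v_e(z)$, where $v_e$ is affine with integer linear part $\dot v_e$. It involves only the set $D_e$ of indices in $N\cap(\{j-1,j\}\times\{i-1,i\})$. The problem relaxed in [10] is

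$$
(\mathbf R):\ \left|\ \begin{array}{ll}\text{Minimize}& f=\sum_e\mu_ew_e\\[2pt]
\text{subject to}& w_e^2-v_e(z)\ge0,\quad v_e(z)\ge0,\quad 0\le z_\nu\le\delta_\nu,\quad 0\le w_e\le\gamma_e .\end{array}\right.
$$

The bounds $\delta_\nu,\gamma_e$ are those of [10]. They exclude no feasible flow $x$ with $w_e=\sqrt{x_e}$.

The variables are grouped into *components* of two kinds. The first kind consists of the sets

$$C_{ji}=\{(j,i),\dots,(j,p-1),\,(j+1,1),\dots,(j+1,i+1)\},\qquad 1\le j\le q-2,\ \ 1\le i\le p-2 .$$

The second kind consists, for each arc $e$, of $D_e$ together with $w_e$. That component carries the constraint $w_e^2-v_e\ge0$. Every component carries the box constraints of its variables. The constraint $v_e\ge0$ is placed in any one component containing $D_e$.

We call the sets $C_{ji}$ and $D_e$ *bags*. The bag whose component carries $v_e\ge0$ is the *home* of $e$. Join the $C_{ji}$ into a path in lexicographic order, and attach each $D_e$ to a $C_{ji}$ containing it. In this tree, the bags containing a given index form a subtree. The intersection of two adjacent bags is their *separator*.

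The relaxation of order $\omega\ge2$ maximizes $\zeta'$ subject to $f-\zeta'$ being a sum of terms $\phi g$ of degree at most $2\omega$. In each term, $\phi$ is an SOS in the variables of one component, and $g$ is $1$ or a constraint of that component. The dual minimizes $L(f)$ over linear functionals $L$ that satisfy $L(1)=1$ and are nonnegative on all such terms. We call these functionals *feasible of order $\omega$*. By [10, Proposition 2], the two problems have the same value $\zeta_\omega$. The size reduction in [10, Section 4] does not change it.

Let $\zeta$ be the minimum of $(\mathbf Q)$, and let $Z$ be the set of its optimal solutions in the coordinates $z$. By strict concavity, $Z$ consists of vertices of $\mathcal V=\{z: v_e(z)\ge0\text{ for all }e\}$.

**Lemma 1.**

*1-1. Suppose that $z,z'\in Z$ agree on a separator. Then the point equal to $z$ on one side of it and to $z'$ on the other side belongs to $Z$.*

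*1-2. Let $z\in Z$. Every coordinate form is an integer combination of the forms $\dot v_e$ with $v_e(z)=0$.*

*Proof.* Exchanging the sides gives two feasible points whose costs add up to $2\zeta$. This proves 1-1.

The nonempty arcs of a vertex form a forest. Delete one of them, $e$, and add the supply and demand equations, with signs, over one of the two resulting subtrees. This expresses $x_e$ as a constant plus a signed sum of flows on empty arcs. Since each $z_\nu$ is a sum of flows, 1-2 follows. ■

## 3 The Rigidity Order

### 3.1 Tangent Systems

A *cell* is a nonempty subset of a bag. For a cell $B$, put $Z_B=\{z_B:z\in Z\}$. The variables $u_\nu$ below represent a small displacement from an optimal solution.

**Definition 1.** A *tangent system of order $K\ge1$* assigns to each cell $B$ and each $\xi\in Z_B$ a linear functional $\Lambda_{B,\xi}$ on the forms of degree $2K$ in $u_B$, subject to three conditions.

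- (T1) $\Lambda_{B,\xi}$ is nonnegative on squares.
- (T2) If $S\subseteq B$ and $\sigma\in Z_S$, then $\Lambda_{S,\sigma}=\sum_{\xi\in Z_B:\,\xi_S=\sigma}\Lambda_{B,\xi}$ on forms in $u_S$.
- (T3) If $C$ is the home of $e$ and $v_e(\xi)=0$, then $\Lambda_{C,\xi}$ is zero on multiples of $\dot v_e$.

The *rigidity order* is the least $K$ for which every tangent system of order $K$ is zero.

For a functional $\Lambda$ on forms of degree $2K$, let $\operatorname{Ann}\Lambda$ be the ideal spanned by the forms $g$ such that $\Lambda$ is zero on all multiples of $g$ of degree $2K$. We say that $g$ is *null at $(B,\xi)$* if $g\in\operatorname{Ann}\Lambda_{B,\xi}$.

**Lemma 2.** *Let $\Lambda$ be a functional on forms of degree $2K$ that is nonnegative on squares, and let $g$ be a form of degree $d\ge1$.*

*2-1. If $d\le K$ and $g^2\in\operatorname{Ann}\Lambda$, then $g\in\operatorname{Ann}\Lambda$.*

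*2-2. If $d=1$ and $\Lambda(g^{2K})=0$, then $g\in\operatorname{Ann}\Lambda$.*

*2-3. In a tangent system of order $K$, let $S\subseteq B$ and let $g$ be a form in $u_S$, with $d=1$ or $2d\le K$. Then $g$ is null at $(S,\sigma)$ if and only if it is null at every $(B,\xi)$ with $\xi_S=\sigma$.*

*Proof.* Claim 2-1 follows from the Cauchy–Schwarz inequality.

For 2-2, take a linear form $\ell$ and put $m_k=\Lambda(g^k\ell^{2K-k})$. The matrix $(m_{k+l})_{0\le k,l\le K}$ is positive semidefinite, so a zero diagonal entry forces a zero row. Starting from $m_{2K}=0$ and moving downward, we obtain $m_k=0$ for all $k\ge1$. The powers $\ell^{2K-1}$ span the forms of their degree, so $m_1=0$ gives the claim.

In 2-3, the "if" part is (T2). For $d=1$, the converse follows from (T1), (T2) and 2-2. For $2d\le K$, (T1) and (T2) give $\Lambda_{B,\xi}(g^2u_\nu^{2K-2d})=0$ for $\nu\in S$. Applying 2-2 to $\Lambda_{B,\xi}(g^2\,\cdot)$ shows that $u_\nu g^2$ is null for $\nu\in S$. Hence $g^4$ is null, and we apply 2-1 twice. ■

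**Lemma 3.** *Fix a tangent system. Let $\ell=\sum_h\ell_h$, where $\ell$ and $\ell_h$ are linear forms in the variables of bags $C$ and $C_h$, and let $\xi\in Z_C$. Suppose that each $\ell_h$ is null at $(C_h,z_{C_h})$ for every $z\in Z$ with $z_C=\xi$. Then $\ell$ is null at $(C,\xi)$.*

*Proof.* Root the tree at $C$. For another bag $C'$, let $S'$ be its separator with its parent, and let $\ell'$ be the sum of the $\ell_h$ in its subtree. A variable of that subtree outside $S'$ occurs neither in $\ell$ nor in the other $\ell_h$. Thus $\ell'$ is a form in $u_{S'}$.

We show, from the leaves upward, that $\ell'$ is null at $(S',z_{S'})$ whenever $z\in Z$ and $z_C=\xi$. Let $\xi'\in Z_{C'}$ agree with $z$ on $S'$. By Lemma 1-1, some optimal solution extends both $\xi$ and $\xi'$. So the terms $\ell_h$ placed at $C'$ are null at $(C',\xi')$. By induction and Lemma 2-3, so are the sums belonging to the children of $C'$. Hence $\ell'$ is null at every such $(C',\xi')$, and Lemma 2-3 completes the step. The same summation at the root proves the lemma. ■

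**Remark 1.** If the optimal solution is unique, Lemmas 1-2 and 3 show that the rigidity order is $1$.

### 3.2 A Bound in Terms of $\min\{p,q\}$

The next construction will be used twice. Let $\mathbb G$ be the additive group $\mathbb C$ or the multiplicative group $\mathbb C^*$. We say that $t\in\mathbb G^N$ *satisfies* the arc $e$ if $\dot v_e(t)=0$ in the first case, and if $t^{\dot v_e}=1$ in the second. Here $t^{\dot v_e}$ is the Laurent monomial whose exponents are the coefficients of $\dot v_e$.

Root the tree at any bag. For a bag $C$ and $z\in Z$, let $\Gamma_C(z)$ be the group of $t\in\mathbb G^N$ that satisfy every arc which is empty at $z$ and has its home in the subtree of $C$. Let $X_{C,\xi}$ be the union of the projections of $\Gamma_C(z)$ to $\mathbb G^C$ over all $z\in Z$ with $z_C=\xi$. If $S$ is the separator of $C$ with its parent, let $Y_{C,\sigma}$ be the union of the projections of $X_{C,\xi}$ to $\mathbb G^S$ over all $\xi$ with $\xi_S=\sigma$.

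**Lemma 4.** *These sets are Zariski closed. At the root, $X_{C,\xi}$ contains only the identity. A point $t\in\mathbb G^C$ belongs to $X_{C,\xi}$ provided that*

- *$t$ satisfies every arc $e$ with home $C$ and $v_e(\xi)=0$, and*
- *$t_S\in Y_{C',\xi_S}$ for every child $C'$ of $C$, where $S=C\cap C'$.*

*Proof.* The image of an algebraic group under a homomorphism is closed, and the unions are finite. The claim about the root is Lemma 1-2.

For each child $C'$, the point $t_S$ extends to an element of $\Gamma_{C'}(z')$ for some $z'\in Z$ with $z'_S=\xi_S$. By Lemma 1-1, a single $z\in Z$ extends $\xi$ and agrees with each $z'$ on the corresponding subtree. Different subtrees share only indices of $C$. So the extensions combine into an element of $\Gamma_C(z)$. ■

**Proposition 1.** *The rigidity order is finite and is bounded by a function of $p=\min\{p,q\}$.*

*Proof.* Take $\mathbb G=\mathbb C$. In terms of flows, $\Gamma_C(z)$ is the space of circulations that vanish on certain arcs. It is spanned by cycles. A cycle has at most $2p$ arcs, so its $z$-coordinates are integers of absolute value at most $2p$. Bags have at most $p+1$ elements. Hence, after renaming variables, the sets $X$ and $Y$ and the hyperplanes $\dot v_e=0$ come from a finite list that depends only on $p$.

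By the Nullstellensatz, there are therefore $d$ and $s$, depending only on $p$, with two properties. The vanishing ideals of these sets are generated by forms of degree at most $d$. If the zero set of a sum $\mathcal J$ of such ideals lies in $X$, then $\mathcal J$ contains the $2^s$-th power of each generator of the ideal of $X$.

Consider a tangent system of order $2^{s+1}d$. We claim, from the leaves upward, that the ideal of $X_{C,\xi}$ is null at $(C,\xi)$. For a child $C'$, induction and Lemma 2-3, used in both directions, show that the ideal of $Y_{C',\xi_S}$ is null at $(C,\xi)$. Together with (T3), these ideals generate a null ideal $\mathcal J$. Its zero set lies in $X_{C,\xi}$ by Lemma 4, so Lemma 2-1 gives the claim.

At the root every $u_\nu$ is null, and thus $\Lambda_{C,\xi}=0$. The root was arbitrary, so the system is zero by (T2). ■

## 4 Convergence Rate of the SDP Relaxations

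Rescaling $a$ and $b$ rescales $z$, $w$, $\zeta$ and $\zeta_\omega$. We may therefore assume $\delta_\nu\le1$.

Throughout this section, $L$ is feasible of order $\omega$ and $\lambda$ is a positive integer. All estimates hold when $\lambda$ and $\omega/\lambda$ are sufficiently large, uniformly in $L$ and in any auxiliary parameter. A quantity is *negligible* if it is $O(\lambda^{-n})$ for every $n$.

### 4.1 Moments of Entire Functions

An entire function $F$ of the variables of one component, possibly depending on $\lambda$ and other parameters, is *tame* if $|F|\le\exp(O(\lambda))$ on each fixed bounded complex set. Sums and products of tame functions are tame. We define $L(F)$ by applying $L$ to the Taylor terms of $F$ of degree less than $\omega$. The function $\bar F$ has the conjugate coefficients, and $|F|^2$ means $F\bar F$. The following lemma is proved in the Appendix.

**Lemma 5.** *Let $F,G$ be tame functions of the variables of one component. The following hold up to negligible errors.*

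*5-1. $L(g|F|^2)\ge0$ if $g$ is $1$ or a constraint of the component.*

*5-2. Let $h$ be a real tame function of one variable that is nonnegative on $[\alpha,\beta]$. Let $\ell-\alpha$ and $\beta-\ell$ be nonnegative combinations of $1$ and the linear constraints of the component. Then $L(h(\ell)|F|^2)\ge0$.*

*5-3. $L(F\bar G)=\langle F,G\rangle$, where $\langle\cdot,\cdot\rangle$ is a positive semidefinite Hermitian form whose value does not depend on the choice of component.*

Write $\|F\|=\langle F,F\rangle^{1/2}$. Up to negligible errors, $\|z_\nu F\|\le\|F\|$, and $\|\exp(\mathrm i\theta z_\nu)F\|=\|F\|$ for $|\theta|\le\lambda$. Thus multiplication by a fixed polynomial in the $z_\nu$ and $\exp(\pm\mathrm i\theta z_\nu)$ is bounded, up to a negligible error. We use this without further comment.

### 4.2 Rounding

Let $Z_\nu$ be the set of optimal values of $z_\nu$, and put $d_\nu(s)=\min\{1,\lambda\operatorname{dist}(s,Z_\nu)\}$.

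**Lemma 6.** *For each $\nu$ there are $O(\lambda)$ points $y\in[0,1]$ and nonnegative trigonometric polynomials $\kappa_{\nu,y}$ of degree $O(\lambda)$ such that $\sum_y\kappa_{\nu,y}=1$ and*

$$m_\nu(s):=\sum_y(s-y)^2\kappa_{\nu,y}(s)\lesssim\lambda^{-2}d_\nu(s)^2+\lambda^{-4},\qquad 0\le s\le1 .$$

*Proof.* The Jackson kernel $\beta(s)=\big(\sin(\lambda s/2)/(\lambda\sin(s/2))\big)^4$ has degree $2\lambda-2$ and takes values in $[0,1]$. For $|s|\le\pi+1$,

$$\beta(s)\lesssim\min\{1,(\lambda s)^{-4}\},\qquad 1-\beta(s)\lesssim\min\{1,(\lambda s)^2\}.$$

Let $s_l=\pi l/\lambda$ for $-\lambda\le l<\lambda$. Then $\sum_l\beta(s-s_l)$ is a constant $\beta_0\ge1$, and $\sum_l(s-s_l)^2\beta(s-s_l)\lesssim\lambda^{-2}$ on $[0,1]$.

Write $Z_\nu=\{\xi_1,\dots,\xi_r\}$. Give $\xi_h$ the weight $\beta(s-\xi_h)\prod_{k<h}(1-\beta(s-\xi_k))$. The remaining weight is $\prod_k(1-\beta(s-\xi_k))\lesssim d_\nu(s)^2$. Give the fraction $\beta(s-s_l)/\beta_0$ of it to the point of $[0,1]$ nearest to $s_l$.

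These last points contribute $O(\lambda^{-2}d_\nu^2)$ to $m_\nu$, and so does the $\xi_h$ nearest to $s$. Every other $\xi_k$ contributes $O(\lambda^{-4})$. ■

For a bag $C$ and a point $y$ of the resulting grid in $[0,1]^C$, put $\kappa_y(z)=\prod_{\nu\in C}\kappa_{\nu,y_\nu}(z_\nu)$. By the Fejér–Riesz theorem, $\kappa_y=|\Phi_y|^2$ with $\Phi_y$ tame. For a function $G$ of $y_C$, let

$$\mathcal KG=\sum_yG(y)\kappa_y .$$

Because the weights sum to $1$, the result does not depend on which bag is used for $G$.

Next we replace the costs by Lipschitz functions. Let $V$ be an upper bound for all $v_e$ on $[0,1]^N$. For each arc, choose finitely many *nodes* in $[0,V]$. They include $0$, $V$, the values of $v_e$ at all vertices of $\mathcal V$, and a point strictly between any two of these values.

Let $\varphi_e$ be the piecewise linear interpolant of $\mu_e\sqrt s$ at the nodes, extended by $\varphi_e(s)=M|s|$ for $s<0$. Let $\psi_e(s)$ be the product of $(s-s')^2$ over the positive nodes $s'$. The difference $\mu_e\sqrt s-\varphi_e(s)$ is positive between nodes. It behaves like $\sqrt s$ at $0$ and vanishes only to first order at the other nodes. So, for a small constant $c_0>0$,

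$$\sqrt s\,\big(\mu_e-c_0\psi_e(s)\big)\ge\varphi_e(s)\quad\text{and}\quad c_0\psi_e(s)\le\mu_e/2\qquad\text{on }[0,V]. \tag{1}$$

**Lemma 7.** *Let $\operatorname{dist}_C(y)=\operatorname{dist}(y_C,Z_C)$. If $M$ is large, then*

$$\sum_e\varphi_e(v_e(y))\ge\zeta+c\sum_{C}\operatorname{dist}_C(y)^2\qquad\text{for }y\in[0,1]^N ,$$

*where $C$ runs over the bags.*

*Proof.* Call the left side $F$. It is concave on $\mathcal V$ and equals the true cost at the vertices. Along any edge of $\mathcal V$, some $v_e$ passes through a node, so $F$ is not constant there. The minimizers of a concave function form a union of faces. Hence the minimizers of $F$ on $\mathcal V$ are exactly $Z$.

Hoffman's bound [7] states that $\operatorname{dist}(y,\mathcal V)\lesssim\sum_e\max\{0,-v_e(y)\}$. For large $M$, it shows that $F(y)$ exceeds the value at the nearest point of $\mathcal V$ whenever $y\notin\mathcal V$. Finally, a piecewise linear function on a cube grows at least linearly away from its finite set of minimizers. ■

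The square root itself is replaced by the tame function $H(s)=\sqrt s\,\operatorname{erf}(\sqrt{\lambda s})$. It satisfies

$$H'(s)=\sqrt{\lambda/\pi}\,\Big(\exp(-\lambda s)+\int_0^1\exp(-\lambda\tau^2s)\,d\tau\Big) \tag{2}$$

and, for $s\ge0$,

$$0\le\sqrt s-H(s)\le\sqrt s\,\exp(-\lambda s),\qquad H(s)\gtrsim\min\{\sqrt s,\sqrt\lambda\,s\}. \tag{3}$$

Define

$$\Delta=\lambda^{-4}+\sum_\nu L(m_\nu(z_\nu)),\qquad A=\Delta^{1/2}+\sum_eL\big((H\psi_e)(v_e)\big)+\sum_CL(\mathcal K\operatorname{dist}_C^2).$$

By Lemma 5, each summand is bounded above and is nonnegative up to a negligible error. In particular, $\Delta\gtrsim\lambda^{-4}$ and $\lambda^{-2}\lesssim A\lesssim1$. The quantity $\Delta$ measures the rounding error, and $A$ measures how far $L$ is from the optimal solutions.

**Lemma 8.**

*8-1. $L(f)\ge\zeta+cA-c'\Delta^{1/2}$.*

*8-2. $\|g\|^2\lesssim A$ for each cell $B$ and each fixed polynomial $g$ in $z_B$ that vanishes on $Z_B$.*

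*8-3. $\|\psi_e(v_e)(\exp(\mathrm i\theta v_e)-1)\|^2\lesssim\lambda^{1/2}A$ for $0\le\theta\le\lambda$.*

*Proof.* We omit negligible errors, which are absorbed by $\Delta^{1/2}$.

*8-1.* Since $w\ge H(w^2)$ for $w\ge0$, Lemma 5-2 gives $L(w_e)\ge L(H(w_e^2))$. Also

$$H(w_e^2)-H(v_e)=(w_e^2-v_e)\int_0^1H'\big(v_e+\tau(w_e^2-v_e)\big)\,d\tau .$$

By (2), the integral is a positive mixture of squares of tame functions. Lemma 5-1 therefore gives

$$L(w_e)\ge L(H(v_e)). \tag{4}$$

Put $H_e=H\cdot(\mu_e-c_0\psi_e)$. Then $H_e\ge\varphi_e$ on $[0,V]$, up to a negligible error. On a small fixed interval $[0,s_0]$, this follows from the second bound in (3), because $\varphi_e$ is linear there. On $[s_0,V]$ it follows from (1) and the first bound in (3).

Since $\varphi_e$ is Lipschitz, every grid point $y$ of the home of $e$ and every $s\in[0,V]$ satisfy

$$\varphi_e(v_e(y))\le H_e(s)+c'\big(\Delta^{1/2}+\Delta^{-1/2}(s-v_e(y))^2\big).$$

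Apply Lemma 5-2 to this inequality with $\ell=v_e$ and $F=\Phi_y$, and sum over $y$. We have

$$\sum_y\|(v_e-v_e(y))\Phi_y\|^2\lesssim\sum_\nu\sum_y\|(z_\nu-y_\nu)\Phi_y\|^2\lesssim\Delta ,$$

and hence

$$L\big(\mathcal K(\varphi_e\circ v_e)\big)\le L(H_e(v_e))+c'\Delta^{1/2}. \tag{5}$$

The difference of the two sides in Lemma 7 is nonnegative and is a sum of functions of single bags. Minimize the term of a leaf over its private variables, move that minimum to the parent, and repeat. This writes the difference as a sum of bounded nonnegative functions of single bags. Applying $\mathcal K$ and Lemma 5-1, we get

$$\sum_eL\big(\mathcal K(\varphi_e\circ v_e)\big)\ge\zeta+c\sum_CL(\mathcal K\operatorname{dist}_C^2). \tag{6}$$

Now (4), (5), (6) and $\mu_eH=H_e+c_0H\psi_e$ give 8-1.

*8-2.* Take a bag $C\supseteq B$. Write $g(z)=g(y)+\sum_\nu(z_\nu-y_\nu)g_\nu(z,y)$ with fixed polynomials $g_\nu$. Then

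$$\|g\Phi_y\|^2\lesssim\operatorname{dist}_C(y)^2\|\Phi_y\|^2+\sum_\nu\|(z_\nu-y_\nu)\Phi_y\|^2 .$$

Summing over $y$ gives $\|g\|^2\lesssim L(\mathcal K\operatorname{dist}_C^2)+\Delta\lesssim A$.

*8-3.* On $[0,V]$, (3) gives $\psi_e^2\,|\exp(\mathrm i\theta s)-1|^2\lesssim\psi_e\min\{1,\lambda s\}\lesssim\lambda^{1/2}H\psi_e$. Apply Lemma 5-2. ■

Lemma 6 gives $\Delta\lesssim\lambda^{-2}$, so Lemma 8-1 already yields the rate $O(1/\omega)$. To go further, we show that $\Delta$ is much smaller when $A$ is small.

### 4.3 Blow-up at the Optimal Solutions

For each cell $B$ and $\xi\in Z_B$, fix a real polynomial $\chi_{B,\xi}(z_B)$ that equals $1$ at $\xi$, equals $0$ on the rest of $Z_B$, and has zero gradient on $Z_B$. Let $0\le\theta\le\lambda$. For a complex Laurent polynomial $G$ in $(t_\nu)_{\nu\in B}$, let $G^\xi$ be obtained by substituting $t_\nu=\exp(\mathrm i\theta(z_\nu-\xi_\nu))$. Put

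$$|G|_{B,\xi}=\|\chi_{B,\xi}G^\xi\|,\qquad \varepsilon=\lambda^{1/2}A,\qquad \rho_k=\varepsilon+\sum_{B,\xi}\ \sum_{|\alpha|=k}|(t-1)^\alpha|_{B,\xi}^2 ,$$

where $\alpha$ runs over the multi-indices on $B$. Since $\varepsilon\gtrsim\lambda^{-3/2}$, it absorbs negligible errors.

Let $\mathfrak m$ be the ideal generated by the $t_\nu-1$. It is invariant under conjugation, which sends $t_\nu$ to $t_\nu^{-1}$. By the Cauchy–Schwarz inequality,

$$|L(\chi_{B,\xi}^2G^\xi)|\lesssim(\rho_k\rho_l)^{1/2}\qquad\text{for each fixed }G\in\mathfrak m^{k+l}. \tag{7}$$

**Lemma 9.** *If $K$ is the rigidity order, then $\rho_K\lesssim\varepsilon$, uniformly in $\theta$.*

*Proof.* Otherwise there is a sequence of data $(\lambda,\omega,L,\theta)$ along which $\lambda$, $\omega/\lambda$ and $\rho_K/\varepsilon$ all tend to infinity. We construct a nonzero tangent system of order $K$ from it.

*Step 1: $\rho_{K'}=O(\varepsilon)$ for some $K'>K$.* The Laurent polynomials with $|G|^2_{B,\xi}=O(\varepsilon)$ along the sequence form an ideal $\mathcal N_{B,\xi}$. These ideals have two properties.

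(i) If $C$ is the home of $e$ and $v_e(\xi)=0$, then $t^{\dot v_e}-1\in\mathcal N_{C,\xi}$. Indeed, $\chi_{C,\xi}\,(\psi_e(v_e)-\psi_e(0))$ vanishes on $Z_C$ and $\psi_e(0)\ne0$. So this follows from Lemmas 8-2 and 8-3.

(ii) For $S\subseteq B$, a Laurent polynomial in $t_S$ lies in $\mathcal N_{S,\sigma}$ if and only if it lies in every $\mathcal N_{B,\xi}$ with $\xi_S=\sigma$. Indeed, $\chi_{B,\xi}(1-\chi_{S,\sigma})$ and $\chi_{S,\sigma}-\sum_{\xi_S=\sigma}\chi_{B,\xi}$ vanish on $Z_B$, so Lemma 8-2 applies.

Use Lemma 4 with $\mathbb G=\mathbb C^*$. We claim, from the leaves upward, that the zero set of $\mathcal N_{C,\xi}$ lies in $X_{C,\xi}$. Let $C'$ be a child with separator $S$, and let $G$ vanish on $Y_{C',\xi_S}$. By induction and the Nullstellensatz, a power of $G$ lies in every $\mathcal N_{C',\xi'}$ with $\xi'_S=\xi_S$. By (ii), this power lies in $\mathcal N_{C,\xi}$. As $Y_{C',\xi_S}$ is closed, every zero $t$ of $\mathcal N_{C,\xi}$ has $t_S\in Y_{C',\xi_S}$. Property (i) and Lemma 4 now prove the claim.

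At the root, the claim shows that $\mathcal N_{C,\xi}$ contains a power of $\mathfrak m$. The root is arbitrary, and (ii) extends the conclusion to all cells.

*Step 2: $\rho_{K+1}=o(\rho_K)$.* By (7), $\rho_k^2\lesssim\rho_{k-1}\rho_{k+1}$ for each $k\ge1$. Therefore

$$(\rho_{K+1}/\rho_K)^{K'-K}\lesssim\rho_{K'}/\rho_K\to0 .$$

Using (7) again,

$$L(\chi_{B,\xi}^2G^\xi)=o(\rho_K)\qquad\text{for each fixed }G\in\mathfrak m^{2K+1}. \tag{8}$$

*Step 3: the limit.* For a form $P$, let $\hat P$ be obtained by substituting $u_\nu=(t_\nu-t_\nu^{-1})/(2\mathrm i)$. Then $\hat P^\xi$ is a real function. By (7), we may pass to a subsequence along which

$$\Lambda_{B,\xi}(P)=\lim L(\chi_{B,\xi}^2\hat P^\xi)/\rho_K$$

exists for all forms $P$ of degree $2K$. Lemma 5-1 gives (T1).

For (T2), the polynomial $\chi_{S,\sigma}^2-\sum_{\xi_S=\sigma}\chi_{B,\xi}^2$ vanishes with its gradient on the finite set $Z_B$. It is therefore a sum of products of two polynomials that vanish on $Z_B$. By Lemma 8-2 and the Cauchy–Schwarz inequality, its contribution is $O(A)=o(\rho_K)$.

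For (T3), the substitution sends $\dot v_e$ to $(t^{\dot v_e}-1)/\mathrm i$ modulo $\mathfrak m^2$. It sends a form of degree $2K-1$ into $\mathfrak m^{2K-1}\subseteq\mathfrak m^K$. By (i) and (8), their product contributes $O((\varepsilon\rho_K)^{1/2})+o(\rho_K)=o(\rho_K)$.

Finally, $\hat u_\nu^2\equiv(t_\nu-1)(t_\nu^{-1}-1)$ modulo $\mathfrak m^3$. So (8) gives

$$\sum_{B,\xi}\sum_{|\alpha|=K}\Lambda_{B,\xi}(u^{2\alpha})=\lim(\rho_K-\varepsilon)/\rho_K=1 .$$

This contradicts the definition of $K$. ■

**Theorem 1.** *Fix an instance of $(\mathbf Q)$ with $p,q\ge3$, and let $K$ be its rigidity order. Then the relaxations of Section 2 satisfy*

$$0\le\zeta-\zeta_\omega=O\big(\omega^{-1-\frac1{4K-2}}\big),$$

*with a constant depending on the instance.*

*Proof.* Let

$$W_\nu(s)=\prod_{\xi\in Z_\nu}(s-\xi)^2+\sum_{\xi\in Z_\nu}\chi_{\{\nu\},\xi}(s)^2\,\frac1\lambda\int_0^\lambda\big(2-2\cos\theta(s-\xi)\big)^K\,d\theta .$$

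Lemmas 8-2 and 9 give $L(W_\nu(z_\nu))\lesssim\varepsilon$. By Jensen's inequality, the average over $\theta$ is at least a constant times $\min\{1,\lambda|s-\xi|\}^{2K}$. Hence $d_\nu^{2K}\lesssim W_\nu$ on $[0,1]$: the sum gives this in a fixed neighborhood of $Z_\nu$, and the product gives it elsewhere.

For every $r>0$ we have $d_\nu^2\le r^2+r^{2-2K}d_\nu^{2K}$. Take $r=\varepsilon^{1/(2K)}$. Lemmas 6 and 5-2 then give

$$\lambda^2\Delta\lesssim\lambda^{-2}+r^2+r^{2-2K}\varepsilon\lesssim\varepsilon^{1/K}.$$

Substituting this into Lemma 8-1, we obtain

$$L(f)-\zeta\ge cA-c'\lambda^{-1+\frac1{4K}}A^{\frac1{2K}} .$$

The minimum of the right side over $A\ge0$ is a negative constant times $\lambda^{-(4K-1)/(4K-2)}$. It remains to take $\lambda=\lfloor\omega/c\rfloor$ with a large constant $c$. ■

## 5 Instances with Exact Rates

### 5.1 Construction

Fix $m\ge1$. A *port* is a pair $(k,l)$ with $k\in\{1,\dots,2m\}$ and $l\in\{0,1\}$. The index $k$ is read cyclically. A *word* is an element $\eta\in\{0,1\}^{2m}$, and it is even or odd according to the sum of its letters.

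Each word defines a partition $\Pi_\eta$ of the ports into $m$ pairs and $2m$ singletons. The pairs are $\{(k,\eta_k),(k+1,\eta_{k+1})\}$. Here $k$ runs over the odd indices if $\eta$ is even, and over the even indices if $\eta$ is odd.

The suppliers are, in this order:

1. a supplier $g_\eta$ for each odd word, with supply $4m$;
2. the ports, with supply $2$ each;
3. a supplier $g_\eta$ for each even word, with supply $4m$.

The demanders are, in this order:

1. a demander $(\eta,P)$ for each even word $\eta$ and $P\in\Pi_\eta$, with demand $|P|$;
2. the *left selector*, with demand $4m$;
3. the *right selector*, with demand $4m$;
4. a demander $(\eta,P)$ for each odd word $\eta$ and $P\in\Pi_\eta$, with demand $|P|$.

Thus $p=4^m+4m$ and $q=3m\,4^m+2>p$. Let $j_0$ be the index of the left selector. Demanders $1,\dots,j_0$ form the *left side*, and the others form the *right side*. For a large constant $M$, the cost coefficients are as follows.

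| Arc | Coefficient |
|---|---|
| port $(k,l)\in P$ to $(\eta,P)$ | $2$ if $\eta$ is even and $k$ is odd, otherwise $1$ |
| $g_\eta$ to $(\eta,P)$ | $1$ |
| $g_\eta$ to the left selector ($\eta$ even) or to the right selector ($\eta$ odd) | $M$ |
| any other arc | $M^2$ |

For an even word $\eta$ and an odd word $\eta'$, define a flow $x^{\eta,\eta'}$. The suppliers $g_\eta$ and $g_{\eta'}$ serve the two selectors. Every other $g_{\eta''}$ serves its own demanders. Each port sends one unit to its block in $\Pi_\eta$ and one unit to its block in $\Pi_{\eta'}$.

The costs $\zeta^-$ and $\zeta^+$ of this flow on the left and right sides do not depend on the words. Their sum is $2M\sqrt{4m}$ plus a term independent of $M$.

**Lemma 10.** *For large $M$, the optimal solutions are exactly the flows $x^{\eta,\eta'}$.*

*Proof.* An optimal solution is a vertex, so it is integral. If it uses an arc of the last type, it costs at least $M^2$. If it splits a selector, it costs at least $M(\sqrt{4m}+1+\sqrt{4m-1})$. Both are too expensive when $M$ is large.

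Hence the selectors are served by single suppliers $g_\eta$ and $g_{\eta'}$. The other suppliers $g_{\eta''}$ must fill their own demanders, and the ports must serve the blocks of $\Pi_\eta$ and $\Pi_{\eta'}$.

A cycle among these last arcs would alternate between pairs of $\Pi_\eta$ and pairs of $\Pi_{\eta'}$. It would visit every index $k$ and force $\eta_k=\eta'_k$ for all $k$, which the parities forbid. So the arcs form a forest, and the flow on them is unique. ■

### 5.2 Lower Bound

**Lemma 11.** *Let $n\ge3$ be odd. Let $G$ be a polynomial of degree at most $n$ that is divisible by $\tau^k$ and satisfies $|G(\tau)|\le b(1+n|\tau|)$ on $[-1,1]$. Then $|G(\tau)|\le c_kb\,(n|\tau|)^k$ for $|\tau|\le1/n$, where $c_k$ depends only on $k$.*

*Proof.* Let $T_n$ be the Chebyshev polynomial, and put $Q(\tau)=T_n(\tau)/(n\tau)$. Since $|T_n(\tau)|=|\sin(n\arcsin\tau)|$, we have $|Q|\le\min\{1,1/(n|\tau|)\}$ on $[-1,1]$, and $|Q|\ge2/\pi$ for $|\tau|\le1/n$.

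The polynomial $GQ$ has degree less than $2n$ and is bounded by $2b$. Bernstein's inequality, applied $k$ times on nested intervals, bounds its $k$th derivative on $[-1/2,1/2]$ by a constant times $n^kb$. Taylor's formula at $0$ finishes the proof. ■

**Proposition 2.** *The instance of Subsection 5.1 satisfies $\zeta-\zeta_\omega\gtrsim\omega^{-1-1/(4m-2)}$.*

*Proof.* Take a certificate of order $\omega$ for the bound $\zeta-\varepsilon$, where $\varepsilon\ge0$. Split $f=f^-+f^+$ according to the two sides.

The left variables are the $z_{ji}$ with $j\le j_0$ and the $w_e$ of arcs into the left side. The right variables are the $z_{ji}$ with $j\ge j_0$ and the other $w_e$. Each component uses only left variables or only right variables. So the certificate reads $f-\zeta+\varepsilon=\Sigma^-+\Sigma^+$, and the polynomial

$$h=f^--\zeta^--\Sigma^-=\Sigma^+-(f^+-\zeta^+)-\varepsilon$$

depends only on $(z_{j_0,i})_i$. Its degree is at most $2\omega$. At every feasible flow,

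$$-\varepsilon-(f^+-\zeta^+)\le h\le f^--\zeta^- . \tag{9}$$

The variables $z_{j_0,i}$ encode how much each supplier sends to the left side. For a word $\eta$ and $|\tau|\le1$, prescribe these amounts as follows. Port $(k,\eta_k)$ sends $1+(-1)^k\tau$, and the other ports send $1$. The suppliers of even words send everything, and those of odd words send nothing. Let $h_\eta(\tau)$ be the resulting value of $h$.

Starting from an optimal flow, we can realize these amounts by moving $|\tau|$ units between $m$ pairs of arcs on each side. So (9) gives

$$-\varepsilon-c|\tau|^{1/2}\le h_\eta(\tau)\le c|\tau|^{1/2}. \tag{10}$$

If $\eta$ is even, the left side can instead use the word $\eta$ and only adjust the flows into its pairs. If $\eta$ is odd, the right side can do the same. For $0\le\tau\le1$, (9) then gives

$$
\begin{aligned}
h_\eta(\tau)&\le m\big(2\sqrt{1-\tau}+\sqrt{1+\tau}-3\big)\le-m\tau/2&&(\eta\text{ even}),\\
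h_\eta(\tau)&\ge-\varepsilon-m\big(\sqrt{1-\tau}+\sqrt{1+\tau}-2\big)\ge-\varepsilon&&(\eta\text{ odd}).
\end{aligned}\tag{11}
$$

Let $G$ be the average of $h_\eta$ over odd words minus its average over even words. The coefficient of $\tau^d$ in $h_\eta$ is a sum of terms that each depend on at most $d$ letters of $\eta$. Any $2m-1$ letters have the same distribution under both parities. Hence $G$ is divisible by $\tau^{2m}$.

Put $n=2\omega+1$. By (10), Lemma 11 applies with $b\lesssim\varepsilon+n^{-1/2}$. Together with (11), it gives

$$m\tau/2-\varepsilon\le G(\tau)\lesssim(\varepsilon+n^{-1/2})(n\tau)^{2m},\qquad 0\le\tau\le1/n .$$

Choose $\tau=c_1n^{-1-1/(4m-2)}$. Then $n^{-1/2}(n\tau)^{2m}=c_1^{2m-1}\tau$. For a small constant $c_1>0$, we conclude that $\varepsilon\gtrsim\tau$. ■

### 5.3 Matching Upper Bound

**Lemma 12.** *The instance of Subsection 5.1 has rigidity order at most $m$.*

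*Proof.* Consider a tangent system of order $m$. Let $\pi_{kl}$ be the linear part of the flow from port $(k,l)$ to the left side, and put $U_k=\pi_{k0}+\pi_{k1}$. With $i_0=4^m/2$, these are forms on the cell

$$S=\{(j_0,i):i_0\le i\le i_0+4m\},$$

and $Z_S$ is a single point $\sigma$.

The bags $C^-=C_{j_0-1,\,i_0+4m-1}$ and $C^+=C_{j_0,\,i_0}$ both contain $S$. The first shows which supplier of an even word is unused just before the left selector. The second shows which supplier of an odd word is exhausted just after the right selector. Thus a point of $Z_{C^-}$ determines the even word, and a point of $Z_{C^+}$ determines the odd word.

Fix such a point $(C^\pm,\xi)$, with word $\eta$. For $P\in\Pi_\eta$, the demand equation of $(\eta,P)$ writes $\sum_{(k,l)\in P}\pi_{kl}$ as a signed sum of forms $\dot v_e$. The arcs involved are empty in every optimal solution extending $\xi$. By (T3) and Lemma 3, the sum is null at $(C^\pm,\xi)$.

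It follows that $\pi_{kl}$ is null there for $l\ne\eta_k$. It also follows that $U_k+U_{k+1}$ is null at every point of $Z_{C^-}$ for odd $k$, and at every point of $Z_{C^+}$ for even $k$. Passing through $(S,\sigma)$ by Lemma 2-3, we see that all the forms $U_k+U_{k+1}$ are null at all points of both bags. So, modulo the null forms at a point with word $\eta$,

$$Q:=\prod_{k=1}^{2m}(\pi_{k0}-\pi_{k1})\equiv(-1)^{\eta_1+\dots+\eta_{2m}}\prod_{k=1}^{2m}U_k\equiv(-1)^{\eta_1+\dots+\eta_{2m}+m}\,U_1^{2m}.$$

Condition (T2) for $C^-$ gives $\Lambda_{S,\sigma}(Q)=(-1)^m\Lambda_{S,\sigma}(U_1^{2m})$. For $C^+$ it gives the opposite sign. Hence $\Lambda_{S,\sigma}(U_1^{2m})=0$. By Lemma 2, $U_1$ is null at all points of $Z_{C^-}$, and therefore so is every $\pi_{kl}$.

Now let $e$ be an arc with home $C$, and let $\xi\in Z_C$. We show that $\dot v_e$ is null at $(C,\xi)$. If $v_e(\xi)=0$, this is (T3). Otherwise, consider the optimal solutions extending $\xi$.

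- If $e$ leaves some $g_\eta$, all other arcs into its demander are empty. The form $\dot v_e$ is minus the sum of their forms.
- If $e$ leaves a port $(k,l)$, all other arcs from that port to the same side are empty. The form $\dot v_e$ is $\pm\pi_{kl}$ minus the sum of their forms.

Lemma 3 applies in both cases. Finally, each $u_\nu$ is a sum of forms $\dot v_e$. By Lemma 3 again, it is null at every point of every bag containing $\nu$. So the system is zero. ■

Theorem 1, Proposition 2 and Lemma 12 give our second main result.

**Theorem 2.** *For every $m\ge1$ there is an instance of $(\mathbf Q)$ with $p=4^m+4m$ and $q=3m\,4^m+2$ for which the relaxations of Section 2 satisfy*

$$\zeta-\zeta_\omega=\Theta\big(\omega^{-1-\frac1{4m-2}}\big).$$

*Its rigidity order is exactly $m$.*

**Remark 2.** Replace $\sqrt x$ in this instance by the concave quadratic $8mx-x^2$, and drop the variables $w_e$. Unlike the quadratic costs in [10], this one has a linear term. Lemma 10 still holds, and (11) holds with another positive constant in place of $m/2$. In (10), $|\tau|^{1/2}$ becomes $|\tau|$, so Lemma 11 applies with $b\lesssim\varepsilon+1/n$. The choice $\tau=c_1/n$ then gives an error $\Omega(1/\omega)$. The improvement over $1/\omega$ in Theorem 1 thus depends on the infinite slope of the square root at zero.

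## 6 Concluding Remarks

Theorem 1 is sharp for each value of the rigidity order, but we do not claim that it is sharp for each instance. The rigidity order ignores the slopes of the costs, and a tangent system harms the relaxation only if it saves something. A formula for the exact exponent of an arbitrary instance remains open. So does the true growth of the rigidity order with $\min\{p,q\}$. Theorem 2 shows that it can grow logarithmically, while Proposition 1 gives no explicit bound.

Our constants depend on the instance. The results therefore do not conflict with the weak bounds observed in [10] at $\omega=2$ and $3$. Those experiments also omitted the repeated box constraints, which our upper bound uses.

## Appendix: Proof of Lemma 5

Let $R\ge1$ exceed all the box bounds. For a variable $s$ with box $[0,a]$, we use the identity from [10]

$$a^2-s^2=\frac{(a-s)^2}{a}\,s+\Big(\frac{s^2}{a}+a\Big)(a-s).$$

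It gives $L(s^2P^2)\le R^2L(P^2)$ when $\deg P\le\omega-2$. By induction and the Cauchy–Schwarz inequality, $|L(P)|\le R^{\deg P}$ for every monomial $P$ of degree less than $\omega$ in the variables of a component.

For an entire function $F$ with Taylor coefficients $F_\alpha$, put $[F]_r=\sum_\alpha|F_\alpha|r^{|\alpha|}$. This norm is submultiplicative, and $|L(F)|\le[F]_R$. If $F$ is tame, Cauchy's estimates give $[F]_r\le\exp(O(\lambda))$ for each fixed $r$. Let $F_0$ be the Taylor polynomial of $F$ of degree at most $\omega/4$. Then

$$[F-F_0]_r\le2^{-\omega/4}[F]_{2r}.$$

So, in a product of a bounded number of tame functions, replacing a factor by its truncation changes $L$ by at most $\exp(O(\lambda))2^{-\omega/4}$. This is negligible when $\omega/\lambda$ is large.

Claim 5-1 now follows from $L(g|F_0|^2)\ge0$. Claim 5-3 follows by setting $\langle F,G\rangle=L(F_0\bar G_0)$.

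For 5-2, let $h_0$ be the truncation of $h$, and let $\epsilon_0=\max_{[\alpha,\beta]}|h-h_0|\le\exp(O(\lambda))2^{-\omega/4}$. The polynomial $h_0+\epsilon_0$ is nonnegative on $[\alpha,\beta]$. By the Markov–Lukács theorem, it equals $(s-\alpha)\phi_1+(\beta-s)\phi_2$, where $\phi_1,\phi_2$ are SOS polynomials of degree at most $\omega/4+1$. Hence

$$L\big((h_0(\ell)+\epsilon_0)|F_0|^2\big)\ge0 .$$

Since $[h(\ell)-h_0(\ell)]_R\le[h-h_0]_r$ for $r=[\ell]_R$, this quantity differs negligibly from $L(h(\ell)|F|^2)$. ■
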